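# Small Training Bags, Large Test Bags: Sharp Limits for Distribution Regression via Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Random feature distribution regression represents a bag of instances by the averages of $D$ features. Wang, Liu and Ding (2026) observed that its accuracy depends strongly on the test bag size $M$ and only weakly on the training bag size $N$. We determine how far this asymmetry can be pushed, with no assumption on the underlying distributions. With $n$ training bags, the governing quantity is $L=(N/M)\min\{N,\log n\}$.

For features stored with $B\ge\log_2M$ bits, an explicit learner matches the best classifier of the averaged features when $L\gg DB$. When $L\ll DB$ and $N\ll M$, every learner can be held to chance level while a classifier of averaged random Fourier features is almost perfect. The critical training bag size is therefore of order $\min\{M,\sqrt{DBM}\}$. For kernel predictors of norm at most $R$, the same law holds in the worst case over bandwidths, with $\log R$ in place of $DB$. We also identify the exact rate exponent, $N/(2M)$, in an intermediate range of sample sizes. The main tool is an estimator of $(\mathbb EZ)^M$ from $N$ samples whose bias is $O(e^{-cN^2/M})$ for every distribution on the unit circle.

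## 1 Introduction

In many learning problems the input is a probability distribution, observed only through a bag of samples. The bags used for training need not be as large as those seen later. A labeled archive may hold a few measurements per patient, while the deployed system collects thousands. The larger bags carry more information, and one would like to exploit it without collecting a new training set.

Most methods for such data use pooling: they map each instance to a feature vector, average over the bag, and apply a decoder. Kernel distribution regression (Szabó et al., 2016) and Deep Sets (Zaheer et al., 2017) have this form. So does Random Feature Distribution Regression (RaDR), which averages random Fourier features (Rahimi and Recht, 2007).

Wang, Liu and Ding (2026) analyze RaDR with a linear distribution kernel and ridge parameter $\lambda$. Their bounds charge about $(N\lambda^4)^{-1}$ in squared error for training bags of size $N$, and only $(M\lambda^2)^{-1}$ for test bags of size $M$. Their classification experiments point the other way: enlarging the training bags helps little, while enlarging the test bags helps greatly (their Section 5.4). They also read these experiments as evidence that feature approximation and bag sampling act independently. This raises two questions. How small can the training bags be without any loss on large test bags? Does the answer depend on the number of features?

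We answer both through three contributions.

1. In Section 3, we construct a learner that estimates the risk on large bags from small ones. Given enough bags, training bags of size $O(\sqrt{DBM})$ suffice to match every decoder of $D$ features with $B\ge\log_2M$ bits. Size $O(\sqrt{M\log R})$ suffices to match every kernel predictor of norm $R$, whatever $D$ and the bandwidth.

2. In Sections 4.1 and 4.2, we prove that both sizes are optimal up to constants, against all learners. We also determine the number of bags required, up to a constant in the exponent. In particular, the feature budget and the two bag sizes are coupled in the worst case.

3. In Section 4.3, we find the exact price of extrapolation for a small feature budget. The usual rate $n^{-1/2}$ becomes $n^{-N/(2M)}$.

## 2 Problem Setup and State-of-the-Art

This section defines the problem, reviews the closest results, and gives two examples of the obstacles involved.

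### 2.1 Notation

Vectors are bold. We write $n\ge2$ for the number of training bags, $N$ for their size, and $M>N$ for the test bag size, which Wang et al. call $N_t$. The unit circle is $\mathbb T$, the imaginary unit is $\mathrm i$, and $\log$ is the natural logarithm. Throughout,

$$L=\frac NM\min\{N,\log n\}.$$

### 2.2 Two-stage sampling with larger test bags

Let $\rho$ be any law of a pair $(\mathbb P,y)$, where $\mathbb P$ is a probability measure on $\mathcal X\subseteq\mathbb R^d$. To generate a labeled bag, draw $(\mathbb P,y)\sim\rho$ and then draw instances independently from $\mathbb P$. The learner receives $n$ independent labeled bags $(\mathbf x_{i1},\dots,\mathbf x_{iN},y_i)$ and knows $M$.

The risk $\mathcal R_\rho(f)$ is measured on a fresh labeled bag of size $M$. It is the error probability for classification, where $y\in\{-1,1\}$, and the mean squared error for regression, where $|y|\le1$. The minimax regret against a class $\mathcal G$ is

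$$\mathfrak R(\mathcal G)=\inf_{\hat f}\sup_\rho\Big\{\mathbb E\,\mathcal R_\rho(\hat f)-\inf_{f\in\mathcal G}\mathcal R_\rho(f)\Big\}.$$

The infimum covers all learners. They may inspect the raw training and test instances, and need not return a member of $\mathcal G$.

### 2.3 Pooled predictors

Given a measurable feature map $\boldsymbol\phi:\mathcal X\to\mathbb R^D$, a *pooled predictor* is a function of the test bag sum $\mathbf s=\sum_{j=1}^M\boldsymbol\phi(\mathbf x_j)$. We call $\boldsymbol\phi$ a *$B$-bit map* if its coordinates are integers of magnitude at most $2^B$, where $B\ge1$.

Let the embedding kernel be $\psi(\mathbf x-\mathbf z)$, with spectral probability measure $\Lambda$. Up to scaling, RaDR uses the coordinates $\cos(\boldsymbol\omega_r^\top\mathbf x+b_r)$, with independent $\boldsymbol\omega_r\sim\Lambda$ and $b_r\sim\mathrm{Unif}[0,2\pi]$. The *$B$-bit random Fourier map* multiplies these by $2^B$ and rounds to the nearest integer.

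We consider three classes.

- $\mathcal G_{\rm all}$ contains all classifiers that are functions of $\mathbf s$.
- $\mathcal G_{\rm lin}$ contains, for a $B$-bit map, the classifiers $\operatorname{sign}(\mathbf w^\top\mathbf s-w_0)$ with $\mathbf w\in\mathbb Z^D$, $\|\mathbf w\|_\infty\le2^B$ and $w_0\in\mathbb R$.
- $\mathcal F_R$ contains the regression functions $f(\mathbf s/M)$ with $\|f\|_{\mathcal H_K}\le R$. Here $R\ge1$, and the distribution kernel $K$ is real, continuous, positive definite and shift-invariant, with $K(\mathbf 0,\mathbf 0)=1$.

With $R=\lambda^{-1/2}$, the last class contains every kernel ridge predictor with parameter $\lambda$, including one trained on bags of full size.

A linear distribution kernel with squared loss is an exceptional case. The risk of $M^{-1}\sum_jh(\mathbf x_j)$ depends only on the law of $(\mathbf x_1,\mathbf x_2,y)$, so bags of size two determine it. The question becomes substantial for classification and for nonlinear distribution kernels, both of which appear in the RaDR experiments.

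### 2.4 Existing guarantees

The two-stage theory of Szabó et al. (2016), Fang et al. (2020) and Bachoc et al. (2025) evaluates predictors on exactly observed test distributions. Its optimal rates use source and capacity conditions and let $N$ grow polynomially in $n$. Bounds for size generalization rely on Lipschitz continuity (Levin et al., 2025) or on source conditions (Tahmasebi and Weber, 2026). The preprint *Neural Estimation with Deep Sets* (2026) studies the reuse of a trained network, unchanged, on larger samples.

The closest work concerns instances with two possible values. There, Tian et al. (2017) and Vinayak et al. (2019) recover the mixing law at the optimal Wasserstein rate $\max\{N^{-1},(N\log n)^{-1/2}\}$, for $N$ up to a small power of $n$. This is finer than the test resolution $M^{-1/2}$ exactly when $L\gg1$, so the role of $L$ on a two-point space is implicit in their results. Species prediction also allows extrapolation by a logarithmic factor (Orlitsky et al., 2016), with a rate exponent given by a ratio of sample sizes (Polyanskiy and Wu, 2019).

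We know of no earlier distribution-free guarantee of this kind for general instance spaces. Two examples show the difficulty.

**Reusing the trained decoder can fail when $M/N$ is a constant.** Take $\mathcal X=\{0,1\}$ and balanced labels. Let $\mathbb P(\{1\})$ equal $0$ for $y=-1$ and $\varepsilon/N$ for $y=1$. Thresholding the bag average at $1/(2N)$ is Bayes optimal for training bags. By Markov's inequality, its test error is at least $1/2-\varepsilon$. Thresholding at zero has test error at most $e^{-\varepsilon M/N}/2$.

**Without pooling, even $M=N+1$ is out of reach.** Use the secret sharing scheme of Shamir (1979). For a prime $q\gg N^2$, draw a uniform label $y$ and a uniform polynomial $h$ over $\mathbb F_q$ of degree at most $N$ with $h(0)=y$. Let $\mathbb P$ be uniform on the pairs $(z,h(z))$ with $z\ne0$, encoded as points of $\mathcal X$. Then $N+1$ instances determine $y$ with high probability. However, $N$ instances are independent of $y$, so the training data cannot distinguish this problem from the one with reversed labels.

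## 3 Extrapolating the Bag Size

The second example shows that the law of a large bag cannot be learned from small bags. We show that the law of its pooled features can. All proofs are in Appendix A.

### 3.1 Estimating a high power from few samples

Given $\mathbb P$, the characteristic function of $\mathbf s$ at $\mathbf t$ is $(\mathbb EZ)^M$, where $Z=e^{\mathrm i\mathbf t^\top\boldsymbol\phi(\mathbf x)}$. The following result estimates this quantity from $N$ instances.

**Proposition 1.** *Let $0<\gamma<1/3$ and $e^{-\gamma^2N/2}\le\delta\le1$, and set*

$$\alpha=(1-3\gamma)N/M,\qquad C_\gamma=8/\sqrt\gamma .$$

*There is an explicit continuous function $G:\mathbb T^N\to\mathbb C$ with $|G|\le C_\gamma\delta^{\alpha-1}$ such that, for independent copies $Z_1,\dots,Z_N$ of any random variable $Z\in\mathbb T$,*

$$\big|\mathbb E\,G(Z_1,\dots,Z_N)-(\mathbb EZ)^M\big|\le C_\gamma\delta^{\alpha}.$$

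For $Z=\pm1$, this recovers the fact that $x^M$ can be approximated on $[-1,1]$ in degree $O(\sqrt M)$ (Newman and Rivlin, 1976). That fact has no analogue on the disc, since $z^M$ is orthogonal on $\mathbb T$ to all polynomials in $z,\bar z$ of lower degree. The function $G$ must therefore use higher harmonics of $Z$.

Informally, we inflate a small bag by repeating each instance a geometric number of times, and then continue analytically to the case of no repetition. This resembles simulation-extrapolation (Cook and Stefanski, 1994). The use of Möbius maps and Hadamard-type interpolation comes from population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017). The new step is to apply the Möbius map to each instance, inside the expectation. This removes all dependence on the support of $Z$.

### 3.2 Extrapolated risk minimization

In the spirit of Barron (1993), say that a pooled predictor has *Fourier norm at most $A$* if

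$$f=\int e^{\mathrm i\mathbf t^\top\mathbf s}\,d\nu_f(\mathbf t)$$

on every bag of size $M$, for a complex measure $\nu_f$ of total variation at most $A$. For $m\in\{0,1\}$, define

$$\chi_m(\mathbf t)=\mathbb E\big[y^me^{\mathrm i\mathbf t^\top\mathbf s}\big],\qquad 
\hat\chi_m(\mathbf t)=\frac1n\sum_{i=1}^ny_i^m\,G\big(e^{\mathrm i\mathbf t^\top\boldsymbol\phi(\mathbf x_{i1})},\dots,e^{\mathrm i\mathbf t^\top\boldsymbol\phi(\mathbf x_{iN})}\big).\tag{1}$$

**Algorithm 1.** Given the training bags, the test size $M$, and a finite class $\mathcal G$ of pooled classifiers:

1. For each $f\in\mathcal G$, form $\hat\chi_1$ using the feature map of $f$.
2. Set $\widehat{\mathcal R}(f)=\frac12-\frac12\operatorname{Re}\int\hat\chi_1\,d\nu_f$.
3. Return a minimizer of $\widehat{\mathcal R}$.

For regression, the same substitution is made in the squared risk, which involves both $\chi_0$ and $\chi_1$.

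### 3.3 Risk analysis

In the next two theorems, $\gamma\in(0,1/3)$ is arbitrary and $\alpha=(1-3\gamma)N/M$.

**Theorem 2.** *Let $\mathcal G$ be a finite class of pooled classifiers of Fourier norm at most $A$. Its members may use different feature maps. Then*

$$\mathfrak R(\mathcal G)\le\frac{20A}{\sqrt\gamma}\max\Big\{\sqrt{\frac{\log(2|\mathcal G|)}{n}},\ e^{-\gamma^2N/2}\Big\}^{\alpha}.$$

The first term in the maximum is the cost of having finitely many bags. The second is the cost of their limited size. Feature selection affects only the first. For example, choosing $D$ features from a pool of $M_0$, as in the adaptive variant of RaDR, adds at most $D\log M_0$ to $\log|\mathcal G|$.

**Theorem 3.** *For every real-valued feature map and every distribution kernel as in Section 2.3,*

$$\mathfrak R(\mathcal F_R)\le\frac{68R^2}{\sqrt\gamma}\max\big\{n^{-1/2},\ e^{-\gamma^2N/2}\big\}^{\alpha}.$$

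This bound does not depend on $d$, on $D$, or on the bandwidth or smoothness of $K$. Taking $\gamma=1/6$ expresses both theorems in terms of $L$.

**Corollary 1.** *We have $\mathfrak R(\mathcal F_R)\le167R^2e^{-L/144}$. For a $B$-bit map whose range has affine dimension $r\in\{1,\dots,D\}$,*

$$\mathfrak R(\mathcal G_{\rm all})\le49\,(2^{B+1}M+1)^r\,e^{-L/144}.$$

*If also $n\ge(DB+\log M)^2$, then $\mathfrak R(\mathcal G_{\rm lin})\le C\log(MD4^B)\,e^{-L/144}$ for a universal constant $C$.*

## 4 Limits of Bag Size Extrapolation

Corollary 1 becomes useful once $L$ exceeds a multiple of the logarithm of its prefactor. We now show that this requirement is necessary for $\mathcal G_{\rm all}$ and $\mathcal F_R$.

### 4.1 A lower bound for all learners

**Theorem 4.** *For each $\varepsilon\in(0,1/2)$ there is $c>0$ such that the following hold whenever $S\ge1$, $N\le cM$ and $L\le cS$.*

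*(a) If the range of $\boldsymbol\phi$ has affine dimension at least $S$, then $\mathfrak R(\mathcal G_{\rm all})\ge1/2-\varepsilon$. For $S=1$ and a nonconstant $B$-bit map, the same holds for $\mathcal G_{\rm lin}$.*

*(b) Let $S=DB\ge1/c$ and $\mathcal X=\mathbb R^d$, and let $\psi$ vanish at infinity. For the $B$-bit random Fourier map, $\mathfrak R(\mathcal G_{\rm all})\ge1/2-\varepsilon$ with probability at least $1-\varepsilon$ over the features.*

*(c) Let $S=\log R\ge1/c$, let $\mathcal X$ be infinite, and let $\Lambda$ have a density. For any $D\ge1$ and almost every draw of unrounded random Fourier features, $\mathfrak R(\mathcal F_R)\ge1-\varepsilon$ for all Gaussian distribution kernels of sufficiently small bandwidth.*

In each case the class contains an almost perfect predictor, yet no learner can guarantee much more than a trivial guess. In (b) and (c), the hard problems are chosen before the features are drawn.

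### 4.2 The sharp no-loss regime

**Corollary 2.** *There are universal constants $0<c<C$ with the following property. Consider the setting of Theorem 4(b) with $B\ge\log_2M$ and $S=DB$, or that of Theorem 4(c) with $S=\log R$. If $S\ge C$ and $N\le cM$, then*

$$L\ge CS\ \Longrightarrow\ \mathfrak R\le e^{-L/C},\qquad\quad L\le cS\ \Longrightarrow\ \mathfrak R\ge0.49 .$$

*The second implication holds with probability at least $0.99$ in setting (b), and almost surely for small bandwidths in setting (c).*

Define the *critical size* as the least training bag size at which enough bags give regret at most $1/4$. For large $n$ we have $L=N^2/M$, and ordinary risk minimization succeeds at $N=M$. Hence the critical size has order

$$\min\{M,\sqrt{SM}\}.$$

For $C\sqrt{SM}\le N\le cM$, the necessary and sufficient number of bags is $\exp\{\Theta(SM/N)\}$. The table collects the critical sizes, up to constants and under the conditions above.

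| Comparison class | Critical training bag size |
|---|---|
| Linear classifiers $\mathcal G_{\rm lin}$ | between $\sqrt M$ and $\sqrt{M\log\log(MD4^B)}$ |
| Kernel predictors $\mathcal F_R$, worst bandwidth | $\min\{M,\sqrt{M\log R}\}$ |
| All decoders $\mathcal G_{\rm all}$ | $\min\{M,\sqrt{MDB}\}$ |
| All classifiers of the raw bag | $M$ |

**Remark 1.** The hard problems in Theorem 4(b) live on a finite set of large diameter. On a fixed compact domain, parts (a) and (c) still apply. For *every* $B$-bit map of affine dimension $r$, part (a) and Corollary 1 place the threshold for $L$ between the orders $r$ and $r(B+\log M)$.

### 4.3 The exact rate exponent

The dependence on $n$ in Theorem 2 is also optimal.

**Theorem 5.** *For every nonconstant feature map,*

$$\mathfrak R(\mathcal G_{\rm all})\ge\frac1{28M^{3/2}}\max\{n^{-1/2},2^{-N}\}^{(N+1)/(M+1)}.$$

*Consequently, suppose that $n\to\infty$, $N/M\to\beta\in(0,1]$, $D(B+\log M)=o(\log n)$ and $\log n=o(N)$. Then, for any nonconstant $B$-bit maps,*

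$$\mathfrak R(\mathcal G_{\rm all})=n^{-\beta/2+o(1)}.$$

In this regime, halving the training bags squares the number of bags needed for a given regret, to first order in the exponent.

## 5 Discussion and Conclusion

Small training bags can serve much larger test bags because of pooling, without any regularity of the data. The gain is at most quadratic. For unrestricted decoders it shrinks in proportion to the number of stored bits, while for kernel predictors it depends only on the logarithm of the norm.

These are worst-case statistical results, and we make no claim that Algorithm 1 is computationally efficient. A factor $\sqrt{\log\log(MD4^B)}$ remains for linear classifiers, and Theorem 4 does not cover $cM<N<M$. It would also be interesting to know whether the square-root law extends from sums to arbitrary streaming summaries with bounded memory.

## Appendix A: Technical Details

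### A.1 Proof of Proposition 1

Set $a=(1-\gamma)N/M$ and $c_M=M!\,e^M/M^M\le e\sqrt M$. Integrals in $w$ are over the uniform probability measure on $\mathbb T$.

**A family of Möbius maps.** For $z\in\mathbb T$ and $\sigma=\operatorname{Re}\zeta>0$, let

$$u_\zeta(z)=\frac{2(1-z)}{a(1+z)+\zeta(1-z)}.$$

For $z\ne1$, the ratio $(1+z)/(1-z)$ is purely imaginary. Hence the denominator never vanishes, and $\operatorname{Re}(1/u_\zeta)=\sigma/2$ for $z\neq1$. It follows that, on all of $\mathbb T$,

$$\operatorname{Re}u_\zeta=\tfrac\sigma2|u_\zeta|^2,\qquad |1-u_\zeta|^2=1-(\sigma-1)|u_\zeta|^2.\tag{2}$$

By Cauchy–Schwarz, the denominator has modulus at most $2(a^2+|\zeta|^2)^{1/2}\le2|a+\zeta|$. Thus $|u_\zeta(e^{\mathrm it})|\ge2|t|/(\pi|a+\zeta|)$ for $|t|\le\pi$. Rotation invariance and a Gaussian integral give, for all $\kappa>0$ and $z\in\mathbb T$,

$$\int e^{-\kappa|u_\zeta(wz)|^2/2}\,dw\le\sqrt{\frac\pi8}\,\frac{|a+\zeta|}{\sqrt\kappa}\le\frac{|a+\zeta|}{\sqrt\kappa}.\tag{3}$$

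**An analytic extension of the target.** Define

$$\Phi(\zeta)=\frac{2a\,c_M}{a+\zeta}\int w^{-M}\exp\{-aM\,\mathbb Eu_\zeta(wZ)\}\,dw .$$

This function is holomorphic for $\sigma>0$. Since $u_a(z)=(1-z)/a$, extracting the coefficient of $w^M$ gives

$$\Phi(a)=c_Me^{-M}\int w^{-M}e^{Mw\,\mathbb EZ}\,dw=(\mathbb EZ)^M.$$

By (2) and Jensen's inequality, the exponential in $\Phi$ has modulus at most $\mathbb E\exp\{-aM\sigma|u_\zeta(wZ)|^2/2\}$. So (3) yields

$$|\Phi(\zeta)|\le2e\sqrt{a/\sigma}\le C_\gamma\qquad\text{for }\sigma\ge\gamma a.\tag{4}$$

**Estimation on the line $\sigma=1+\gamma$.** Let $p_m=e^{-aM}(aM)^m/m!$ and

$$h_{m,\zeta}(z_1,\dots,z_m)=\frac{2a\,c_M}{a+\zeta}\int w^{-M}\prod_{j=1}^m\big(1-u_\zeta(wz_j)\big)\,dw .$$

Expanding the exponential gives $\Phi(\zeta)=\sum_mp_m\,\mathbb Eh_{m,\zeta}(Z_1,\dots,Z_m)$, where $h_{0,\zeta}=0$.

On this line, (2) gives $|1-u_\zeta|\le e^{-\gamma|u_\zeta|^2/2}$. Hölder's inequality, (3) with $\kappa=\gamma m$, and $a\le1$ imply

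$$|h_{m,\zeta}|\le\frac{2a\,c_M}{\sqrt{\gamma m}}\le\frac{2e}{\sqrt\gamma}\sqrt{\frac{aM}m}\qquad(m\ge1).$$

Put $H_\zeta=\sum_{m=1}^Np_mh_{m,\zeta}$, which uses only $N$ samples. Cauchy–Schwarz and the Poisson Chernoff bound give

$$\sum_{m\ge1}\frac{p_m}{\sqrt m}\le\Big(\sum_{m\ge0}\frac{2p_m}{m+1}\Big)^{1/2}\le\sqrt{\frac2{aM}},\qquad 
\sum_{m>N}p_m\le e^{N(\gamma+\log(1-\gamma))}\le\delta .$$

Since $2\sqrt2e<8$ and $aM\le N$, we conclude that

$$|H_\zeta|\le C_\gamma,\qquad|\mathbb EH_\zeta-\Phi(\zeta)|\le C_\gamma\delta\qquad\text{for }\sigma=1+\gamma.\tag{5}$$

**Continuation to $\zeta=a$.** We use the Poisson formula for a strip (Widder, 1961). If $\Psi$ is bounded and holomorphic on $0\le\operatorname{Re}\xi\le1$ and $0<\theta<1$, then

$$\Psi(\theta)=\int_{\mathbb R}\Psi(\mathrm it)P_-(t)\,dt+\int_{\mathbb R}\Psi(1+\mathrm it)P_+(t)\,dt,\qquad 
P_\pm(t)=\frac{\sin\pi\theta}{2(\cosh\pi t\pm\cos\pi\theta)}.$$

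The kernels $P_-$ and $P_+$ have masses $1-\theta$ and $\theta$.

Let $\zeta(\xi)=\gamma a+(1+\gamma-\gamma a)\xi$, and choose $\theta$ with $\zeta(\theta)=a$. Then

$$1>\theta=\frac{(1-\gamma)a}{1+\gamma-\gamma a}\ge\frac{(1-\gamma)^2}{1+\gamma}\,\frac NM\ge\alpha .$$

Define

$$G=\int_{\mathbb R}\delta^{\theta-1-\mathrm it}\,H_{\zeta(1+\mathrm it)}\,P_+(t)\,dt .$$

This function is continuous, does not depend on the law of $Z$, and satisfies $|G|\le C_\gamma\delta^{\theta-1}$. Apply the Poisson formula to $\Psi(\xi)=\delta^{\theta-\xi}\Phi(\zeta(\xi))$, which is bounded by (4). Using (4) on the left boundary and (5) on the right,

$$|\mathbb EG-(\mathbb EZ)^M|\le(1-\theta)C_\gamma\delta^\theta+\theta\,\delta^{\theta-1}C_\gamma\delta=C_\gamma\delta^\theta .$$

Both claims follow because $\delta\le1$ and $\theta\ge\alpha$. ∎

### A.2 Proofs of the upper bounds

Conditioning on $(\mathbb P_i,y_i)$ and applying Proposition 1 gives, for all $\mathbf t$ and $m\in\{0,1\}$,

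$$|\mathbb E\hat\chi_m(\mathbf t)-\chi_m(\mathbf t)|\le C_\gamma\delta^\alpha.\tag{6}$$

Each summand in (1) has modulus at most $C_\gamma\delta^{\alpha-1}$.

**Proof of Theorem 2.** Let $\delta$ be the maximum in the statement. As $A\ge1$, the claim is trivial unless $\delta\le1$.

The true risk is $\mathcal R_\rho(f)=\frac12-\frac12\int\chi_1\,d\nu_f$. The estimate $\operatorname{Re}\int\hat\chi_1\,d\nu_f$ has bias at most $AC_\gamma\delta^\alpha$ by (6). It is an average of $n$ independent variables bounded by $AC_\gamma\delta^{\alpha-1}$. By Hoeffding's maximal inequality, its largest deviation from its mean over $f\in\mathcal G$ has expectation at most

$$AC_\gamma\delta^{\alpha-1}\sqrt{2\log(2|\mathcal G|)/n}\le\sqrt2AC_\gamma\delta^\alpha .$$

The regret of Algorithm 1 is therefore at most

$$2\,\mathbb E\max_f|\widehat{\mathcal R}(f)-\mathcal R_\rho(f)|\le(1+\sqrt2)AC_\gamma\delta^\alpha\le20A\gamma^{-1/2}\delta^\alpha.\qquad∎$$

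**Proof of Theorem 3.** Let $\delta$ be the maximum in the statement. Adding the variance to the squared bias (6) gives $\mathbb E|\hat\chi_m(\mathbf t)-\chi_m(\mathbf t)|^2\le2C_\gamma^2\delta^{2\alpha}$.

By Bochner's theorem, $K(\mathbf s/M,\mathbf s'/M)=\int e^{\mathrm i\mathbf t^\top(\mathbf s-\mathbf s')}d\Gamma(\mathbf t)$ for a probability measure $\Gamma$. Hence each $f\in\mathcal F_R$ equals $\int q(\mathbf t)e^{\mathrm i\mathbf t^\top\mathbf s}d\Gamma(\mathbf t)$ for some $q$ with $\|q\|_{L^2(\Gamma)}\le R$. Expanding the square,

$$\mathcal R_\rho(f)-\mathbb Ey^2=\iint q(\mathbf t)\overline{q(\mathbf t')}\,\chi_0(\mathbf t-\mathbf t')\,d\Gamma(\mathbf t)\,d\Gamma(\mathbf t')-2\int q\,\chi_1\,d\Gamma .$$

Estimate the right side by substituting $\hat\chi_m$ and taking the real part. By Cauchy–Schwarz, the error is at most

$$R^2\,\|(\hat\chi_0-\chi_0)(\mathbf t-\mathbf t')\|_{L^2(\Gamma\otimes\Gamma)}+2R\,\|\hat\chi_1-\chi_1\|_{L^2(\Gamma)},$$

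uniformly in $f$. Its expectation is at most $3\sqrt2R^2C_\gamma\delta^\alpha$.

Choose an approximate minimizer from a countable dense subset of the ball. Its regret is at most twice this expectation, plus an arbitrarily small slack. The claim follows from $48\sqrt2<68$. ∎

**Proof of Corollary 1.** For $\gamma=1/6$ we have $\alpha=N/(2M)$ and $\max\{n^{-1/4},e^{-N/72}\}^\alpha\le e^{-L/144}$. Theorem 3 gives the first claim.

For the second, $\mathbf s$ lies in an affine space of dimension $r$, so some $r$ of its coordinates determine it. It thus takes at most $W=(2^{B+1}M+1)^r\ge5$ values. Extend a decoder by zero to the rest of $\mathbb Z^D$. Fourier inversion, Cauchy–Schwarz and Parseval's identity bound its Fourier norm by $\sqrt W$. Also, $\log(2|\mathcal G_{\rm all}|)\le(W+1)\log2\le W$. Theorem 2 then gives, for every $\gamma$,

$$\mathfrak R(\mathcal G_{\rm all})\le20\gamma^{-1/2}\,W\max\{n^{-1/2},e^{-\gamma^2N/2}\}^\alpha.\tag{7}$$

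For the third, $\mathbf w^\top\mathbf s$ is an integer of magnitude at most $MD4^B$. A linear classifier equals $2\cdot\mathbf 1\{\mathbf w^\top\mathbf s\in I\}-1$ for an integer interval $I$ in that range. The $L^1$ bound for the Dirichlet kernel gives Fourier norm $O(\log(MD4^B))$. Finally, $\log(2|\mathcal G_{\rm lin}|)=O(DB+\log M)=O(\sqrt n)$, and Theorem 2 applies. ∎

### A.3 Auxiliary results for the lower bounds

We use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). Suppose two laws of the training data have total variation distance $\mathrm{TV}$, and two nonnegative losses satisfy $\mathcal E_+(f)+\mathcal E_-(f)\ge\Delta$ for every $f$. Then every learner obeys

$$\max_\pm\mathbb E_\pm\,\mathcal E_\pm(\hat f)\ge\tfrac\Delta2(1-\mathrm{TV}).\tag{8}$$

Moreover, $1-\mathrm{TV}$ is at least half the squared Hellinger affinity.

The next two lemmas are versions of known constructions. The first is a dual polynomial for the OR function (Špalek, 2008; Bun and Thaler, 2015). The second is a random coding argument, as in Calderbank and Shor (1996).

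**Lemma 1.** *Let $\ell\ge1$ be an integer and $0<\eta\le1/2$. There are probability measures $\pi_0,\pi_1$ on $\{0,\eta,1,4,\dots,\ell^2\}$ whose first $\ell$ moments agree, with $\pi_0(\{\eta\})=\pi_1(\{0\})=0$. Each gives mass at most $4\eta/m^2$ to $m^2$, for $1\le m\le\ell$.*

*Proof.* Give each of the $\ell+2$ nodes $x$ a weight $w_x$ proportional to $1/\prod_{x'\ne x}(x-x')$, normalized by $w_0=1$. These divided difference weights annihilate polynomials of degree at most $\ell$. Direct calculation gives

$$w_\eta=-\prod_{m=1}^\ell\frac{m^2}{m^2-\eta}<0,\qquad 
|w_{m^2}|=\frac{2\eta}{m^2-\eta}\cdot\frac{(\ell!)^2}{(\ell-m)!\,(\ell+m)!}\le\frac{4\eta}{m^2}.$$

The positive and negative parts have the same mass, which is at least one. Normalize them to obtain $\pi_0$ and $\pi_1$. ∎

**Lemma 2.** *For each odd $J\ge1$ there are nonempty sets $\mathcal C_0,\mathcal C_1\subset\mathbb F_2^J$ at Hamming distance greater than $J/20$ whose uniform distributions agree on every set of at most $J/20$ coordinates.*

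*Proof.* Write $J=2h+1$, draw a uniform invertible binary matrix $\mathbf Q$, and set $\mathcal C_e=\{\mathbf Q(e,\mathbf z,\mathbf 0):\mathbf z\in\mathbb F_2^h\}$.

Differences between the two sets have the form $\mathbf Q(1,\mathbf z,\mathbf 0)$. The Fourier coefficients of their uniform distributions differ only at the vectors $\mathbf Q^{-\top}(1,\mathbf 0,\mathbf z)$. It suffices that all these $2^{h+1}$ vectors have weight greater than $J/20$.

Each of them is uniform over the nonzero vectors, so this is automatic for $J<20$. For $J\ge21$, the entropy bound shows that at most $2^{0.29J}$ vectors have weight at most $J/20$. The failure probability is then at most $2^{h+1+0.29J}/(2^J-1)<1$. ∎

### A.4 Proofs of Theorem 4 and Corollary 2

We hide the label in a codeword, and hide each bit of the codeword in the frequency of one rare instance. This parallels block composition of dual polynomials (Sherstov, 2013).

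**Parameters.** Set $\eta=\varepsilon/2000$ and

$$m_*=\min\{N,\log_2(n/\eta)\},\qquad \ell=\min\Big\{20N,\Big\lfloor\frac{\eta^2M}{120N}\Big\rfloor\Big\}.$$

We take $c\le\eta^2/120$, so that $\ell\ge1$. Let $J$ be the least positive odd integer with $J\ell\ge20m_*$.

If $\ell=20N$, then $J=1$. Otherwise $\ell\ge\eta^2M/(240N)$. Since $J\le\max\{1,60m_*/\ell\}$ and $n\ge2$, there is a constant $C_\eta\ge1$, depending only on $\eta$, with

$$J\le\max\{1,C_\eta L\}\le\max\{1,C_\eta cS\}.\tag{9}$$

Minimality also gives $J\ell\le20m_*+2\ell\le60N$. Therefore $\tau=J\ell^2/(\eta^2M)$ satisfies

$$N\tau\le J\ell/120,\qquad\tau\le1/2.\tag{10}$$

**The two problems.** Fix distinct points $\mathbf a_0,\dots,\mathbf a_J\in\mathcal X$. Draw a uniform bit $e$ and a uniform word $\mathbf z\in\mathcal C_e$. Given $\mathbf z$, draw independent $T_j\sim\pi_{z_j}$. Let

$$\mathbb P(\{\mathbf a_j\})=p_j=\frac{T_j}{\eta^2M}\qquad(1\le j\le J),$$

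and put the remaining mass on $\mathbf a_0$. This is valid because $\sum_jp_j\le\tau$. Under $\rho_\pm$, the label is $y=\pm(2e-1)$.

**Training bags do not reveal the sign.** Generate a bag by marking each position independently with probability $\tau$. An unmarked position equals $\mathbf a_0$. A marked position equals $\mathbf a_j$ with probability $p_j/\tau$, and $\mathbf a_0$ otherwise.

Condition on a marked set of size at most $J\ell/20$. The probability of any bag is then a polynomial of at most that degree in $T_1,\dots,T_J$. In each monomial, at most $J/20$ exponents exceed $\ell$. By Lemma 1, its mean given $\mathbf z$ depends only on the corresponding bits. By Lemma 2, its mean is the same for $e=0$ and $e=1$.

The two laws of one labeled training bag are therefore within total variation distance

$$\Pr\{\mathrm{Bin}(N,\tau)>J\ell/20\}.$$

This is zero if $m_*=N$. Otherwise, (10) shows that $J\ell/20$ is at least six times the mean, and the Chernoff bound gives at most $2^{-J\ell/20}\le\eta/n$. For the full training data, $\mathrm{TV}\le\eta$.

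For any predictor, the two classification risks sum to $1$, and the two squared risks sum to at least $2$. By (8), every learner satisfies

$$\max_\pm\mathbb E_\pm\mathcal R_{\rho_\pm}(\hat f)\ge
\begin{cases}(1-\eta)/2&\text{for classification,}\\ 1-\eta&\text{for regression.}\end{cases}\tag{11}$$

**Test bags reveal the label.** Let $v_j$ count the occurrences of $\mathbf a_j$ in a test bag, for $1\le j\le J$. Estimate $z_j$ by $\mathbf 1\{v_j>0\}$.

If $z_j=0$, an error requires $T_j\ne0$, which has probability at most $4\eta\pi^2/6<7\eta$. If $z_j=1$, then $T_j\ge\eta$, and an error has probability at most $e^{-1/\eta}\le\eta$. By Markov's inequality, more than $J/40$ bits are wrong with probability at most $280\eta$.

Choosing the nearer of $\mathcal C_0$ and $\mathcal C_1$ therefore gives a classifier $g(\mathbf v)$ with error at most $280\eta$ under $\rho_+$. Its negative does the same under $\rho_-$. The predictors constructed below can also be negated within their classes, so we treat only $\rho_+$.

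**The counts have few typical values.** By Jensen's inequality and Lemma 1,

$$\mathbb E\log(1+v_j)\le\log(1+1/\eta)+\sum_{m\ge1}\frac{4\eta}{m^2}\log\Big(1+\frac{m^2}{\eta^2}\Big)=:\eta A_\eta ,$$

where $1\le A_\eta<\infty$. Let $V$ be the set of count vectors with $\sum_j\log(1+v_j)\le A_\eta J$. Markov's inequality gives $\Pr\{\mathbf v\notin V\}\le\eta$, and

$$|V|\le e^{2A_\eta J}\sum_{\mathbf v\ge\mathbf 0}\prod_j(1+v_j)^{-2}\le e^{3A_\eta J}.$$

In parts (b) and (c), $cS\ge1$, so (9) gives $J\le C_\eta cS$. For small enough $c$, this implies

$$|V|\le2^{S/4}.\tag{12}$$

It remains to implement $g$ from the pooled sum

$$\mathbf s(\mathbf v)=M\boldsymbol\phi(\mathbf a_0)+\sum_{j=1}^Jv_j\big(\boldsymbol\phi(\mathbf a_j)-\boldsymbol\phi(\mathbf a_0)\big).$$

The law of $(\mathbf v,y)$ depends on neither the points $\mathbf a_j$ nor the features.

**Part (a).** For small $c$, (9) gives $J\le S$. Choose the points so that their feature vectors are affinely independent. Then $\mathbf s$ determines $\mathbf v$, so $g$ is realized in $\mathcal G_{\rm all}$, and (11) gives the claim.

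If $S=1$, then $J=1$ and $g$ tests whether $v_1>0$. This is a threshold on any coordinate in which $\boldsymbol\phi(\mathbf a_0)$ and $\boldsymbol\phi(\mathbf a_1)$ differ.

**Part (b).** Take $\mathbf a_0=\mathbf 0$ and $\mathbf a_j=t^j\mathbf e_1$, where $\mathbf e_1$ is the first coordinate vector. For each nonzero $\mathbf m\in\mathbb Z^{J+1}$,

$$\mathbb E\exp\Big\{\mathrm i\sum_{j=0}^Jm_j(\boldsymbol\omega^\top\mathbf a_j+b)\Big\}
=\mathbf 1\Big\{\sum_{j=0}^Jm_j=0\Big\}\;\psi\Big(\sum_{j=1}^Jm_jt^j\mathbf e_1\Big)\longrightarrow0$$

as $t\to\infty$. So the phases, modulo $2\pi$, converge in law to independent uniform angles. The rounding boundaries have measure zero under this limit. Hence the array $(\boldsymbol\phi(\mathbf a_j))_{j=0}^J$ converges in law to an array of independent rounded cosines. It takes finitely many values, so the convergence holds in total variation.

The cosine of a uniform angle falls in an interval of length $x\le1$ with probability at most $\arccos(1-x)/\pi\le\sqrt x$. Each entry of the limiting array thus has atoms of mass at most $2^{-B/2}$.

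For $\mathbf v\ne\mathbf v'$, choose $j$ with $v_j\ne v_j'$ and condition on the other feature vectors. The equality $\mathbf s(\mathbf v)=\mathbf s(\mathbf v')$ then determines $\boldsymbol\phi(\mathbf a_j)$, so it has probability at most $2^{-DB/2}$.

Call $\mathbf v\in V$ ambiguous if another member of $V$ has the same sum. By (12), the test counts are ambiguous with probability at most $2^{-S/4}$ under the limiting law. For small $c$ and large fixed $t$, this probability is at most $\eta^2$ under the true law of the features. By Markov's inequality, with probability at least $1-\eta$ over the features, its conditional value is at most $\eta$.

On that event, recover $\mathbf v$ from $\mathbf s$ within $V$ and apply $g$. The error is at most $282\eta$, and (11) gives the claim.

**Part (c).** Take any distinct points. For $\mathbf v\ne\mathbf v'$, the first coordinate of $\mathbf s(\mathbf v)-\mathbf s(\mathbf v')$ equals

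$$\operatorname{Re}\Big(e^{\mathrm ib_1}\sum_{j=0}^Jm_je^{\mathrm i\boldsymbol\omega_1^\top\mathbf a_j}\Big)$$

for some $\mathbf m\ne\mathbf 0$. The inner sum is a nonzero analytic function of $\boldsymbol\omega_1$. Since $\boldsymbol\omega_1$ and $b_1$ have densities, distinct count vectors almost surely have distinct sums.

Now set

$$f=\sum_{\mathbf v\in V}g(\mathbf v)\,K\big(\cdot,\mathbf s(\mathbf v)/M\big).$$

As the Gaussian bandwidth tends to zero, $\|f\|_{\mathcal H_K}^2\to|V|$, which is less than $R^2$ by (12). Also, $f(\mathbf s(\mathbf v)/M)\to g(\mathbf v)\mathbf 1\{\mathbf v\in V\}$ for each of the finitely many count vectors. The limiting squared risk is at most $4\cdot280\eta+\eta$. Together with (11), this proves the claim. ∎

**Proof of Corollary 2.** If $B\ge\log_2M$, then $(2^{B+1}M+1)^D\le2^{4DB}$. In both settings, Corollary 1 therefore gives $\mathfrak R\le167e^{3S-L/144}$. This yields the first implication. The second is Theorem 4 with $\varepsilon=0.01$. ∎

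### A.5 Proof of Theorem 5

Choose $\mathbf a_0,\mathbf a_1$ with different feature vectors. Draw $p$ uniformly from $[0,1]$, and let $\mathbb P$ put mass $p$ on $\mathbf a_1$ and $1-p$ on $\mathbf a_0$. Let $Q_j$ be the Legendre polynomial of degree $j$ shifted to $[0,1]$, so that $|Q_j|\le1$ and $\int_0^1Q_j^2=1/(2j+1)$. Under $\rho_\pm$, set $\mathbb E[y\mid p]=\pm Q_j(p)$.

For a bag of size $m$, the count $v$ of $\mathbf a_1$ is sufficient and is uniform on $\{0,\dots,m\}$. Put $e_m(v)=\mathbb E[Q_j(p)\mid v]$. The map $h\mapsto\mathbb E[\mathbb E[h(p)\mid v]\mid p]$ is the Bernstein–Durrmeyer operator. By Derriennic (1981), it has eigenfunction $Q_j$ with eigenvalue

$$\lambda_{m,j}=\prod_{l=1}^j\frac{m+1-l}{m+1+l}\qquad(0\le j\le m+1).$$

Hence $\mathbb Ee_m^2=\lambda_{m,j}/(2j+1)$.

Let $j\ge1$ be the least index with $\lambda_{N,j}\le1/n$. Then $j\le N+1\le M$. The Hellinger affinity of one labeled training bag is

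$$\mathbb E\sqrt{1-e_N^2}\ge1-\mathbb Ee_N^2\ge1-\frac1{3n}.$$

The affinity of the full training data is thus at least $2/3$, and $1-\mathrm{TV}\ge2/9$.

The sum $\mathbf s$ determines the test count, so $\mathcal G_{\rm all}$ contains both Bayes classifiers. Each has risk $(1-\mathbb E|e_M|)/2$. The two excess risks of any classifier are therefore nonnegative and sum to $\mathbb E|e_M|$. By (8) and the uniformity of the count,

$$\mathfrak R(\mathcal G_{\rm all})\ge\frac{\mathbb E|e_M|}9\ge\frac19\sqrt{\frac{\lambda_{M,j}}{(M+1)(2j+1)}}\ge\frac{\sqrt{\lambda_{M,j-1}}}{28M^{3/2}}.$$

The last step uses $\lambda_{M,j}\ge\lambda_{M,j-1}/(2M+1)$, $j\le M$ and $M\ge2$.

By minimality of $j$, we have $\lambda_{N,j-1}\ge1/n$. We also have $\lambda_{N,j-1}\ge\lambda_{N,N}=\binom{2N+1}{N}^{-1}\ge4^{-N}$. The function $x\mapsto\log\frac{1+x}{1-x}$ is convex on $[0,1)$ and vanishes at zero. Applying this to each factor gives

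$$\lambda_{M,j-1}\ge\lambda_{N,j-1}^{(N+1)/(M+1)},$$

which proves the lower bound.

Under the asymptotic assumptions, this lower bound is $n^{-\beta/2+o(1)}$. For each fixed $\gamma$, (7) gives the upper bound $n^{-(1-3\gamma)\beta/2+o(1)}$. Letting $\gamma\downarrow0$ completes the proof. ∎
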